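\documentclass[aps,pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A short proof of the expressivity bound for variational quantum algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expressivity of a variational quantum algorithm (VQA) can be measured by the covering number of its hypothesis space. The main theorem of Du, Tu, Yuan, and Tao bounds this number by $(7N_{gt}\|O\|/\epsilon)^{d^{2k}N_{gt}}$, and its known proof passes through the metric entropy of the unitary group. Here we prove it in a few lines by subdividing an interval, which also gives a much smaller bound. We then treat the stronger statement needed for quantum neural networks, in which one cover must serve all input states. Earlier arguments lose a factor of about two in the constant there. We recover the constant $7$ by choosing the approximating gates at random. Both results hold whenever the claimed bound is at least one, which is a necessary condition.
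\end{abstract}

\maketitle

\textit{Introduction.}---A variational quantum algorithm (VQA) searches among the outputs of a parameterized circuit, called the ansatz~\cite{cerezo}. The size of this search space limits both what the algorithm can represent and how well it generalizes. Du, Tu, Yuan, and Tao~\cite{du} proposed to measure it by a covering number. Their main result (Theorem~1 there) bounds this number in terms of the number and size of the trainable gates and the norm of the observable.

The existing proofs of such bounds share one plan, in which each gate is rounded to a net and the errors are propagated through the circuit. Ref.~\cite{barthel}, following Szarek~\cite{szarek}, builds the net from a packing of a ball in the Lie algebra and a Lipschitz estimate for the exponential map. Ref.~\cite{du} imports that net, covers the evolved observables, and transfers the cover to the outputs with a second imported lemma; the tutorial~\cite{tutorial} takes the same route. Ref.~\cite{caro} independently applies the plan to quantum channels, and Ref.~\cite{ohno} adapts it to dynamical Lie algebras. This leads us to ask: `\textit{How much of this machinery does the bound require?}'

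We show that the theorem of Ref.~\cite{du} requires none of it. The hypothesis space in that theorem lies in a real interval of length $2\|O\|$, and cutting the interval into pieces proves the bound. Our second result concerns the version that is uniform in the input state (Lemma~2 of Ref.~\cite{du}), on which the application to generalization rests. Its published derivation drops a factor of two. We give a short proof with the stated constant, whose only outside ingredient is Weyl's formula for the eigenvalues of a random unitary.

\medskip
\textit{Expressivity of VQA.}---We first fix the setting. Let $\rho$ be a state of $N$ qudits of dimension $d\geq2$, and let $O$ be a Hermitian observable with operator norm $\|O\|$. The ansatz $U(\theta)$ is a product of gates in a fixed layout. Among them, $N_{gt}\geq1$ are trainable and act on at most $k$ qudits each, where $1\leq k\leq N$. The other gates are fixed. The parameter $\theta$ ranges over any nonempty set $\Theta$, and the trainable gates may depend on it in any way. As in Eq.~(2) of Ref.~\cite{du}, the hypothesis space is
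\begin{equation}\label{eqn:H}
\mathcal{H}=\left\{\Tr\left(U(\theta)^{\dagger}OU(\theta)\rho\right)\,\middle|\,\theta\in\Theta\right\}.
\end{equation}

\begin{definition}[Covering number]\label{def:cov}
A set $\mathcal{V}$ is an $\epsilon$-cover of $\mathcal{U}$ if each point of $\mathcal{U}$ is at distance at most $\epsilon$ from some point of $\mathcal{V}$. We write $\mathcal{N}(\mathcal{U},\epsilon,\|\cdot\|)$ for the smallest size of an $\epsilon$-cover with $\mathcal{V}\subseteq\mathcal{U}$.
\end{definition}

The following statement contains the main theorem of Ref.~\cite{du}. Its proof is in Appendix~\ref{app:A}.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$,
\begin{equation}\label{eqn:interval}
\mathcal{N}(\mathcal{H},\epsilon,|\cdot|)\leq\max\left\{1,\left\lceil 2\|O\|/\epsilon\right\rceil\right\}.
\end{equation}
Consequently, for $0<\epsilon\leq7N_{gt}\|O\|$,
\begin{equation}\label{eqn:main}
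\mathcal{N}(\mathcal{H},\epsilon,|\cdot|)\leq\left(\frac{7N_{gt}\|O\|}{\epsilon}\right)^{d^{2k}N_{gt}}.
\end{equation}
\end{theorem}

The bound in Eq.~(\ref{eqn:interval}) does not involve the circuit. It applies in particular to variational quantum eigensolvers, whose input state is fixed. It also holds under arbitrary noise, because the proof uses only that the measured system is in some quantum state.

\textbf{Remark.} Ref.~\cite{du} states Eq.~(\ref{eqn:main}) for $0<\epsilon<1/10$. Our range includes that one as soon as $N_{gt}\|O\|\geq1/70$. If $\epsilon>7N_{gt}\|O\|$, the right-hand side is below one, and the inequality fails for every nonempty set. Theorem~\ref{thm:main} therefore proves Eq.~(\ref{eqn:main}) in every case in which it is true.

\medskip
\textit{Expressivity of quantum neural networks.}---A quantum neural network evaluates one circuit on many input states. A generalization bound then needs a cover that works for all of them at once, which Eq.~(\ref{eqn:main}) does not provide. The object to cover is
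\begin{equation}
\mathcal{H}_{circ}=\left\{U(\theta)^{\dagger}OU(\theta)\,\middle|\,\theta\in\Theta\right\}.
\end{equation}
In Appendix~\ref{app:B} we show that the same number of centers suffices.

\begin{theorem}\label{thm:uniform}
For $0<\epsilon\leq7N_{gt}\|O\|$, the set $\mathcal{H}_{circ}$ has an $\epsilon$-cover in operator norm consisting of at most
\begin{equation}
\left(\frac{7N_{gt}\|O\|}{\epsilon}\right)^{d^{2k}N_{gt}}
\end{equation}
Hermitian operators.
\end{theorem}

Since $|\Tr(A\rho)|\leq\|A\|$, this also covers the functions $\rho\mapsto\Tr(U(\theta)^{\dagger}OU(\theta)\rho)$ in the supremum norm. Taken at scale $\epsilon/\sqrt{n}$, it covers the output vectors on $n$ training states to Euclidean accuracy $\epsilon$. That is the estimate entering Dudley's integral in Appendix~C of Ref.~\cite{du}.

We comment on the constant. The proof of Lemma~2 in Ref.~\cite{du} bounds $\|U^{\dagger}OU-V^{\dagger}OV\|$ by $\|O\|\|U-V\|$. For Pauli matrices $X,Z$ and $O=Z$, $U=\mathbb{I}$, $V=e^{iaX}$, these quantities are $2|\sin a|$ and $2|\sin(a/2)|$, so a factor of two is needed. With it, that proof gives $14$ in place of $7$. Refs.~\cite{barthel,ohno} keep the factor and obtain the constants $14$ and $4\pi$, respectively. Random gates let us win this factor back.

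\textbf{Remark.} As in the construction of Ref.~\cite{du}, the centers in Theorem~\ref{thm:uniform} need not belong to $\mathcal{H}_{circ}$. To force this, apply the theorem at scale $\epsilon/2$ and choose one point of $\mathcal{H}_{circ}$ in each ball that meets it. The constant is then $14$, and we do not claim $7$ for this variant. No such qualification applies to Theorem~\ref{thm:main}, whose centers lie in $\mathcal{H}$.

\medskip
\textit{Discussion and conclusions.}---The expressivity bound of Ref.~\cite{du} follows from the boundedness of expectation values alone. The number and size of the gates become relevant when many inputs are treated together, and in that setting the same bound follows from a random choice of gates.

The tools we use are classical. The interval is the basic example in the theory of metric entropy~\cite{kolmogorov}. Gate-by-gate replacement is the step we share with Refs.~\cite{barthel,du,caro}. Covering most of a space at random and then enlarging the balls slightly is an idea of Rogers~\cite{rogers}. Weyl's formula has been used to estimate volumes of balls before, in Ref.~\cite{wei} for the Frobenius norm and, closest to our use, by Majenz~\cite{majenz} for the operator norm modulo phases. Our rescaling of eigenangles is in the spirit of the Bishop--Gromov volume comparison. What we add is the observation behind Theorem~\ref{thm:main}, and a volume estimate that is quick to prove and accurate enough for Theorem~\ref{thm:uniform}.

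\clearpage
\appendix
\onecolumngrid

\section{Proof of Theorem 1}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each element of $\mathcal{H}$ is the expectation of $O$ in a state, so $\mathcal{H}\subseteq[-\|O\|,\|O\|]$. Cut this interval into $q=\max\{1,\lceil2\|O\|/\epsilon\rceil\}$ pieces of length at most $\epsilon$, and choose one point of $\mathcal{H}$ from each piece that meets $\mathcal{H}$. These points form an $\epsilon$-cover contained in $\mathcal{H}$, which proves Eq.~(\ref{eqn:interval}).

Now suppose that $b=7N_{gt}\|O\|/\epsilon\geq1$. Either $q=1\leq b$, or $2\|O\|/\epsilon>1$ and $q\leq4\|O\|/\epsilon\leq b$. In both cases $q\leq b\leq b^{d^{2k}N_{gt}}$, which proves Eq.~(\ref{eqn:main}).
\end{proof}

\section{Proof of Theorem 2}\label{app:B}

Put $D=d^k\geq2$ and $m=D^2-1$, and let $\mu$ be the Haar probability measure on the unitary group $\mathrm{U}(D)$. The phase of a gate does not affect $U^{\dagger}OU$, so we compare gates by the pseudometric
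\begin{equation}
\Delta(u,v)=\min_{|z|=1}\|u-zv\|,
\end{equation}
with balls $B(u,r)=\{v\in\mathrm{U}(D)\mid\Delta(u,v)\leq r\}$. The proof uses one lemma, which is established in Appendix~\ref{app:ball}.

\begin{lemma}\label{lem:ball}
For every $u\in\mathrm{U}(D)$ and $0<r<\pi/2$, we have $\mu(B(u,r))\geq m\,(r/\pi)^m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $R=N_{gt}\|O\|/\epsilon$, so that $7R\geq1$. If $\epsilon\geq\|O\|$, the zero operator alone is a cover. We may thus assume $R>1$. Set $\delta=1/(2R)<1/2$. Since $2\pi<6.3$, Lemma~\ref{lem:ball} gives, for every $u$,
\begin{equation}\label{eqn:balls}
\mu(B(u,0.9\delta))\geq m\,(7R)^{-m},\qquad \mu(B(u,0.1\delta))\geq(63R)^{-m}.
\end{equation}

Draw $M=\lfloor(7R)^{m+1}\rfloor\geq6R\,(7R)^m$ gates $v_1,\dots,v_M$ independently from $\mu$. Let $W$ be the set of gates at distance more than $0.9\delta$ from all of them. By Fubini's theorem,
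\begin{equation}
\mathbb{E}\,\mu(W)\leq\left(1-m\,(7R)^{-m}\right)^M\leq e^{-6Rm}<(63R)^{-m},
\end{equation}
where the first inequality uses Eq.~(\ref{eqn:balls}), the second uses $1-x\leq e^{-x}$, and the last uses $e^{6R}\geq e^6R>63R$. Fix a draw with $\mu(W)<(63R)^{-m}$. By Eq.~(\ref{eqn:balls}), no ball $B(u,0.1\delta)$ fits inside $W$. Hence every gate $u$ satisfies $\Delta(u,v_i)\leq0.1\delta+0.9\delta=\delta$ for some $i$.

Regard each trainable gate as an element of $\mathrm{U}(D)$, padding it with identities if necessary. Given $\theta$, replace these gates one at a time by a $v_i$ within distance $\delta$. Up to a phase, the circuits $U,V$ before and after one replacement satisfy $\|U-V\|\leq\delta$, so
\begin{equation}
\|U^{\dagger}OU-V^{\dagger}OV\|=\|U^{\dagger}O(U-V)+(U-V)^{\dagger}OV\|\leq2\|O\|\delta=\epsilon/N_{gt}.
\end{equation}
After $N_{gt}$ replacements the total error is at most $\epsilon$. The final circuit is one of at most $M^{N_{gt}}\leq(7R)^{d^{2k}N_{gt}}$ circuits $V$, and the corresponding operators $V^{\dagger}OV$ form the required cover.
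\end{proof}

\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

We use the following textbook formula.

\begin{lemma}[Weyl's formula; Sec.~3.1, \cite{meckes}]\label{lem:weyl}
Let $e^{i\phi_1},\dots,e^{i\phi_D}$ be the eigenvalues of a Haar-random $v\in\mathrm{U}(D)$, listed in uniformly random order. The joint density of the angles on $[0,2\pi)^D$ is proportional to $\prod_{a<b}\sin^2\frac{\phi_a-\phi_b}{2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ball}]
By invariance we may take $u=\mathbb{I}$. For $0<s<2\pi$, let $E_j(s)$ be the event that all eigenvalues of $v$ lie on the closed arc of length $s$ running counterclockwise from $e^{i\phi_j}$. Its probability $P(s)$ does not depend on $j$. Measuring the angles from $\phi_1$, Lemma~\ref{lem:weyl} gives
\begin{equation}
P(s)=c_D\int_{[0,s]^{D-1}}\prod_{a<b}\sin^2\frac{x_a-x_b}{2}\,dx_2\cdots dx_D,\qquad x_1=0,
\end{equation}
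where $c_D$ depends only on $D$. By concavity, $\sin(ty)\geq t\sin y\geq0$ for $0<t\leq1$ and $0\leq y\leq\pi$. The substitution $x\mapsto tx$ therefore yields
\begin{equation}\label{eqn:scale}
P(ts)\geq t^{D-1}\,t^{D(D-1)}P(s)=t^mP(s).
\end{equation}

Take $s=2\pi(1-1/D)$, so that $2r<\pi\leq s$. Some gap between neighboring eigenvalues has length at least $2\pi/D$. Thus one of the events $E_j(s)$ always occurs, and $DP(s)\geq1$.

On the other hand, the events $E_j(2r)$ are disjoint up to null sets, because the two arcs joining distinct eigenvalues cannot both be shorter than $\pi$. On $E_j(2r)$ we have $\|v-z\mathbb{I}\|\leq r$, where $z$ is the midpoint of the arc, so $v\in B(\mathbb{I},r)$. Consequently,
\begin{equation}
\mu(B(\mathbb{I},r))\geq DP(2r)\geq\left(\frac{2r}{s}\right)^m
=\left(1+\frac{1}{D-1}\right)^{(D-1)(D+1)}\left(\frac{r}{\pi}\right)^m
\geq2^{D+1}\left(\frac{r}{\pi}\right)^m,
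\end{equation}
where the second inequality uses Eq.~(\ref{eqn:scale}) with $t=2r/s$ together with $DP(s)\geq1$, and the last is Bernoulli's inequality. Since $2^{D+1}\geq D^2>m$, the lemma follows.
\end{proof}

\end{document}
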